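# Eigenvector branching converges without safeguards: sharp worst-case bounds for RPT branch and bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reformulation-Perspectification Technique (RPT) with eigenvector branching is a global method for problems built from sums of linear times convex functions on a compact convex set in $\mathbb R^n$. Its known convergence theorem requires periodic coordinate bisections and Lipschitz continuity, and states no rate. We remove both requirements. If the node relaxations attain their optima, the method converges for arbitrary proper closed convex data. When the semidefinite constraint is omitted, one must branch on an eigenvalue of largest absolute value. For convex factors with bounded subgradients and fixed $n$, we prove that the worst-case number of branchings needed to reach tolerance $\varepsilon$ in the objective and the nonconvex constraints is $\Theta(\varepsilon^{-n})$. Keeping the eigenvector but moving the hyperplane into the middle half of its range reduces this to $\Theta(\varepsilon^{-n/2})$, an order that no branching rule can improve for these relaxations. The main tool is a bound on how often a convex body can be cut when the depths of the two sides of every cut have a product bounded from below.

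*Key words:* Reformulation-Perspectification Technique, eigenvector branching, branch and bound, worst-case complexity, parallel volume.

## 1. Introduction

Bertsimas et al. (2023a) proposed RPT-BB, a global method for problems whose nonconvex parts are sums of linear times convex (SLC) functions. At each node it replaces $xx^\top$ by a matrix $X$ and solves a convex relaxation. It then cuts the node by the hyperplane through the relaxed solution that is orthogonal to a leading eigenvector of $X-xx^\top$. This rule is due to Anstreicher (2022) and builds on the disjunctions of Saxena et al. (2010). Bertsimas et al. (2025) extend the method to integer variables.

The convergence theorem of Bertsimas et al. (2023a, Theorem 3) concerns a modified algorithm. Their Adaptation A replaces the eigenvector cut by a coordinate bisection at regularly spaced levels of the tree, because eigenvector cuts need not shrink a node in all directions. The theorem also assumes that the convex factors and their recession functions are Lipschitz continuous. It therefore leaves open whether the eigenvector rule itself converges, and how many nodes it can generate.

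Convergence without forced bisections is known for other schemes that split at a relaxed solution. Examples are the coordinate branching of Sherali and Tuncbilek (1992) for polynomial problems and the simplicial $\omega$-subdivision studied by Locatelli and Raber (2000). Closest to our setting, Bertsimas et al. (2023b, Theorem 1) prove that eigenvector disjunctions reach any positive tolerance at finite depth in low-rank matrix completion. The compactness argument in our Theorem 1 is in the spirit of these results. A bound on the depth, however, gives only an exponential bound on the number of nodes. For bisection of boxes with second-order relaxations, the order $\varepsilon^{-n/2}$ is classical (see Neumaier, 2004). We know of no earlier polynomial bound in $1/\varepsilon$ for eigenvector branching, whose nodes can be arbitrarily oriented and very thin.

The contributions of this paper are the following. The assumptions are stated in Sections 2, 3 and 5.

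1. **Convergence.** RPT-BB converges with neither Adaptation A nor a Lipschitz hypothesis (Theorem 1). With the semidefinite constraint, the branching rule is exactly the original one. Without it, eigenvalues must be compared in absolute value, and Section 4 shows that this change is needed.
2. **Sharp complexity.** Under bounded subgradients, the method stops after $O(\varepsilon^{-n})$ branchings, with an explicit constant (Theorem 3). This order is attained on instances with one nonconvex constraint. With box constraints alone and $n\ge2$, order $\varepsilon^{-(n-1/2)}$ can be needed (Theorem 5).
3. **An optimal eigenvector rule.** Under the same assumptions, changing only the offset of the hyperplane gives $O(\varepsilon^{-n/2})$ branchings (Theorem 4). No branching rule has a better worst-case order with RPT relaxations (Theorem 5).

Sections 2 and 3 describe the problem and the algorithm, and Section 4 gives an example. Section 5 contains the convergence analysis. Section 6 studies two variants of the rule, Section 7 proves the lower bounds, and Section 8 concludes.

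**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $B$ for the closed unit ball, and $e_i$ for the unit vectors. For a subspace $E$, the orthogonal projection onto $E$ is $\Pi_E$, and $B_E=B\cap E$. The $k$-dimensional volume is $\operatorname{vol}_k$, and a point has $\operatorname{vol}_0=1$. For a proper closed convex function $c$ with conjugate $c^*$, the perspective is
$$\tilde c(u,t)=\sup_{g\in\operatorname{dom}c^*}\{g^\top u-t\,c^*(g)\},\qquad t\ge0 .$$
It is convex and lower semicontinuous, never equals $-\infty$, and equals $t\,c(u/t)$ for $t>0$. For affine $c$ we use the same formula for all real $t$. We set $0\cdot\infty=0$, so that $\tilde c(tx,t)=t\,c(x)$.

## 2. Generic problem formulation

We study
$$f^\star=\inf\{f_0(x):\ f_k(x)\le0,\ k\in\mathcal K,\ x\in\mathcal X\},\tag{1}$$
where $\mathcal K$ is finite and, for $k\in\mathcal K_0=\mathcal K\cup\{0\}$,
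$$f_k(x)=c_{0k}(x)+\sum_{i\in\mathcal I_k}r_{ik}(x)\,c_{ik}(x),\qquad r_{ik}(x)=q_{ik}-d_{ik}^\top x .$$
The sums are finite, and all functions $c_{0k},c_{ik}$ are proper, closed and convex. The set $\mathcal X\subseteq\mathbb R^n$ is given by finitely many constraints $h(x)\le0$ with $h$ proper, closed and convex. Linear inequalities are included, and a linear equation counts as two inequalities. The next two assumptions are those of Bertsimas et al. (2023a) for SLC problems.

**Assumption 1.** *The set $\mathcal X$ is nonempty and compact. Its diameter is denoted by $D$.*

**Assumption 2.** *If $c_{ik}$ is not affine, then $r_{ik}\ge0$ on $\mathcal X$.*

For a symmetric matrix $X$, put $\Sigma=X-xx^\top$. Since $q_{ik}x-Xd_{ik}=r_{ik}(x)x-\Sigma d_{ik}$, the perspectified version of $f_k$ is
$$\tilde f_k(x,X)=c_{0k}(x)+\sum_{i\in\mathcal I_k}\tilde c_{ik}\big(r_{ik}(x)x-\Sigma d_{ik},\ r_{ik}(x)\big).$$
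On $x\in\mathcal X$, this function is convex and lower semicontinuous in $(x,X)$, and $\tilde f_k(x,xx^\top)=f_k(x)$.

## 3. Reformulation-Perspectification Technique and branch and bound

### 3.1. The node relaxation

A node $N$ carries a finite set $\mathcal L_N$ of affine functions, which record its branching inequalities. Its region is
$$\mathcal X_N=\{y\in\mathcal X:\ \ell(y)\ge0,\ \ell\in\mathcal L_N\}.$$
The RPT relaxation minimizes $\tilde f_0(x,X)$ subject to $x\in\mathcal X_N$, to $\tilde f_k(x,X)\le0$ for $k\in\mathcal K$, and to the product constraints
$$\tilde h\big(\ell(x)x+\Sigma\nabla\ell,\ \ell(x)\big)\le0 .\tag{2}$$
There is one such constraint for each linear inequality $\ell\ge0$ and each constraint $h\le0$ of $\mathcal X_N$. The first argument in (2) is the linearization of $\ell(x)x$, and is linear in $(x,X)$.

One may add the linear matrix inequality (LMI) $X\succeq xx^\top$, epigraph variables for the $c_{0k}$, and further valid constraints. Children inherit the constraints of their parent. We denote the optimal value by $z_N$. The algorithm is defined only under the following condition.

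**Assumption 3.** *Every node relaxation with $z_N<+\infty$ has an optimal solution.*

Let $(x_N,X_N)$ be such a solution and let $\Sigma_N=X_N-x_Nx_N^\top$. With any of the additions above, $z_N$ is a valid lower bound on the node, and
$$x_N\in\mathcal X_N,\qquad \tilde f_0(x_N,X_N)\le z_N,\qquad \tilde f_k(x_N,X_N)\le0\quad(k\in\mathcal K).\tag{3}$$

**Lemma 1.** *For every $\ell\in\mathcal L_N$ there is $y\in\mathcal X_N$ with $\Sigma_N\nabla\ell=\ell(x_N)(y-x_N)$.*

*Proof.* Put $t=\ell(x_N)\ge0$ and $u=tx_N+\Sigma_N\nabla\ell$. If $t>0$, then (2) says that $y=u/t$ lies in $\mathcal X_N$.

If $t=0$, then (2) gives $g^\top u\le0$ for every constraint function $h$ and every $g\in\operatorname{dom}h^*$. Hence $h(x_N+\alpha u)\le h(x_N)$ for all $\alpha\ge0$. Compactness of $\mathcal X_N$ forces $u=0$, and we take $y=x_N$. □

### 3.2. The branch and bound method

**Algorithm 1** (tolerance $\varepsilon\ge0$). Initially only the root is active, and $\mathcal L_{\rm root}=\emptyset$. Repeat the following steps.

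1. Discard the nodes with $z_N=+\infty$. If no active node remains, stop and report $f^\star=+\infty$.
2. Select an active node $N$ with least $z_N$, and set $\mathrm{Lb}=z_N$.
3. Stop if a known point $\hat x\in\mathcal X$ satisfies $f_0(\hat x)\le\mathrm{Lb}+\varepsilon$ and $f_k(\hat x)\le\varepsilon$ for all $k\in\mathcal K$. The point $x_N$ is always tested, and points from any heuristic may be tested too.
4. Let $v$ be a unit eigenvector of $\Sigma_N$ whose eigenvalue has largest absolute value, and let $l=v^\top x_N$. Replace $N$ by two children, adding $v^\top y\le l$ to one and $v^\top y\ge l$ to the other.

This is the best-first scheme of Bertsimas et al. (2023a, Section 3.5), with $\mathrm{Lb}$ taken over all active nodes. Under the LMI we have $\Sigma_N\succeq0$, so step 4 is their rule. If $\mathcal K=\emptyset$, step 3 is their test $\mathrm{Ub}-\mathrm{Lb}\le\varepsilon$.

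The bound $\mathrm{Lb}$ never decreases and never exceeds $f^\star$. Ties may be broken arbitrarily.

## 4. A simple example

The absolute value in step 4 matters when the LMI is omitted. Consider
$$\min\{x_1\cdot(x_1-1)+x_2:\ x\in[0,1]^2\},$$
where the dot marks an SLC product. Here $f^\star=-1/4$.

The relaxation minimizes $X_{11}-x_1+x_2$, and the product constraints give $X_{11}\ge\max\{0,2x_1-1\}$. Its unique solution is $x=(1/2,0)$, $X=0$. The value is $-1/2$, and $\Sigma=\operatorname{diag}(-1/4,0)$.

The algebraically largest eigenvalue is $0$, which produces the cut $x_2=0$. The child with $x_2\ge0$ has the same relaxation as its parent, so under that rule $\mathrm{Lb}$ stays at $-1/2$ forever.

Algorithm 1 cuts at $x_1=1/2$ instead. In both children, the square of the new inequality gives $X_{11}-x_1\ge-1/4$, and the gap closes.

## 5. Convergence analysis

Assumptions 1–3 hold throughout Sections 5 and 6.

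### 5.1. The depth of an eigenvector cut

Rather than showing that nodes become small, we show that a large $\Sigma_N$ forces a deep cut. Depth is measured in an enlargement of $\mathcal X$. This lets us treat sets $\mathcal X$ that are bounded only through nonlinear constraints.

Fix $\eta>0$ and a compact convex set $K\supseteq\mathcal X+\sqrt\eta B$. Define
$$K_N=\{y\in K:\ \ell(y)\ge0,\ \ell\in\mathcal L_N\},\qquad \delta^\pm(u)=\max_{y\in K_N}\ \pm u^\top(y-x_N).$$

**Lemma 2.** *Suppose that $\|\Sigma_N\|\ge\eta$, and put $\bar\Sigma=\eta\Sigma_N/\|\Sigma_N\|$. Then*
$$|u^\top\bar\Sigma u|\le\delta^+(u)\,\delta^-(u)\qquad\text{for all }u\in\mathbb R^n .$$
*In particular, the eigenvector $v$ of step 4 satisfies $\delta^+(v)\delta^-(v)\ge\eta$.*

*Proof.* Write $x=x_N$. On affine functions, define the symmetric bilinear form
$$\langle g,g'\rangle=g(x)g'(x)+\nabla g^\top\bar\Sigma\nabla g' .$$
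We first show that $\langle g,g'\rangle\ge0$ whenever $g,g'\ge0$ on $K_N$.

Lemma 1 also holds for $\bar\Sigma$, because $\mathcal X_N-x$ is convex and contains $0$. Hence, if $\ell\in\mathcal L_N$ and the affine function $p$ is nonnegative on $\mathcal X_N$, then for some $y\in\mathcal X_N$,
$$\langle\ell,p\rangle=\ell(x)\,p(y)\ge0 .\tag{4}$$

The point $x$ lies in the interior of $K$ and satisfies the affine constraints $\ell\ge0$. So the problem of minimizing $g$ over $K_N$ has Lagrange multipliers for these constraints (Rockafellar, 1970, Theorem 28.2). This gives $g=m+\sum_\ell\lambda_\ell\ell$, where $\lambda_\ell\ge0$ and $m$ is affine and nonnegative on $K$. Decompose $g'=m'+\sum_\ell\lambda'_\ell\ell$ in the same way.

Since $x+\sqrt\eta B\subseteq K$, we have $m(x)\ge\sqrt\eta\|\nabla m\|$, and likewise for $m'$. As $\|\bar\Sigma\|=\eta$, it follows that $\langle m,m'\rangle\ge0$. Together with (4), this gives
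$$\langle g,g'\rangle=\langle m,m'\rangle+\sum_\ell\lambda'_\ell\langle\ell,m\rangle+\sum_\ell\lambda_\ell\langle\ell,g'\rangle\ge0 .$$

Now take $g^\pm(y)=\delta^\pm(u)\mp u^\top(y-x)$. From $\langle g^+,g^-\rangle\ge0$ we get $u^\top\bar\Sigma u\le\delta^+\delta^-$. From $\langle g^\pm,g^\pm\rangle\ge0$ we get $-u^\top\bar\Sigma u\le\min\{\delta^+,\delta^-\}^2\le\delta^+\delta^-$. □

### 5.2. Convergence for closed convex data

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If Algorithm 1 does not stop, then $\mathrm{Lb}$ converges to $f^\star$. Along every infinite branch of the tree, $\Sigma_N\to0$, and every accumulation point of $x_N$ is a global optimal solution of (1).*

*(b) If $\varepsilon>0$ and all $f_k$, $k\in\mathcal K_0$, are finite and continuous on $\mathcal X$, then Algorithm 1 stops.*

*Proof.* An infinite binary tree has an infinite branch. Let $N_1,N_2,\dots$ be any such branch.

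Fix $\eta>0$, and take $K=\mathcal X+\sqrt\eta B$, whose diameter is $\Delta=D+2\sqrt\eta$. If $\|\Sigma_{N_j}\|\ge\eta$, Lemma 2 shows that both depths of the cut at $N_j$ are at least $\eta/\Delta$. So some $y_j\in K_{N_j}$ has distance at least $\eta/\Delta$ from $K_{N_{j+1}}$. The sets $K_{N_j}$ are nested, so these points are pairwise $\eta/\Delta$ apart. Since $K$ is bounded, there are finitely many of them. Thus $\Sigma_{N_j}\to0$.

By compactness, $(x_{N_j})$ has accumulation points. Let $\bar x$ be one. Along a subsequence, $(x_{N_j},X_{N_j})\to(\bar x,\bar x\bar x^\top)$. Lower semicontinuity and (3) give $f_k(\bar x)\le0$ for $k\in\mathcal K$, and
$$f^\star\le f_0(\bar x)\le\lim\mathrm{Lb}\le f^\star .$$
This proves (a).

Under the hypothesis of (b), the same subsequence satisfies $f_k(x_{N_j})\to f_k(\bar x)\le0$ and $f_0(x_{N_j})-z_{N_j}\to0$. The test in step 3 would then succeed, so no infinite run exists. □

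**Remark 1.** Bertsimas et al. (2023a) motivate their Lipschitz hypothesis by $xe^x$, whose relaxation $xe^{X/x}$ equals $+\infty$ when $x=0<X$. Such a jump is upward and cannot make a lower bound too small. The proof above needs only lower semicontinuity, which the perspective always has.

### 5.3. Counting deep cuts

If a hyperplane divides a compact convex set into two closed parts, the *depth* of a part is the largest distance from one of its points to the hyperplane. Put
$$\kappa_n=8n^2\big(1+\ln(2n+1)\big).$$

**Theorem 2.** *Let $K\subset\mathbb R^n$ be a nonempty compact convex set of diameter at most $\Delta>0$, and let $\eta>0$. Starting from $K$, repeatedly choose a piece and cut it by a hyperplane into two parts whose depths have product at least $\eta$. Then the number of cuts is at most $(1+\kappa_n\Delta^2/\eta)^n$.*

Volume alone does not prove this, because pieces can have arbitrarily small volume. The volume of a neighborhood is bounded below, but its sum over the pieces grows with every cut. We offset this growth by a weight, reminiscent of Dudley's entropy integral, that decreases when a piece is cut.

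*Proof.* For a nonempty compact convex set $C\subseteq K$ and $t>0$, define
$$W_t(C)=\frac{\operatorname{vol}_n(C+tB)}{\operatorname{vol}_n(tB)},\qquad \phi(C)=\int_0^{\Delta/(2n)}\ln W_t(C)\,dt .$$
Both are monotone under inclusion, and $1\le W_t(C)\le(1+\Delta/t)^n$. With $T=\Delta/(2n)$, it follows that
$$0\le\phi(C)\le n\int_0^T\ln\frac{T+\Delta}{t}\,dt=\frac\Delta2\big(1+\ln(2n+1)\big)=:\bar\phi .$$

Let a hyperplane $H$ with unit normal $v$ cut $C$ into $C_1$ and $C_2$, with depths $\delta_1,\delta_2$ such that $\delta_1\delta_2\ge\eta$. Put $S=C\cap H$ and $w=\delta_1+\delta_2\le\Delta$.

*Step 1) The overlap.* We claim that
$$W_t(C_1)+W_t(C_2)\le W_t(C)+W_t(S),\tag{5}$$
$$W_t(S)\le\frac{2nt}{\delta_i}\,W_t(C_i)\quad(i=1,2),\qquad W_t(S)\le\frac{2nt}{w}\,W_t(C).\tag{6}$$

The sets $C_1+tB$ and $C_2+tB$ have union $C+tB$. If a point is within distance $t$ of $y_1\in C_1$ and of $y_2\in C_2$, then it is within distance $t$ of the whole segment $[y_1,y_2]$. This segment meets $S$, which proves (5).

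For (6), let $Y=(S+tB)\cap H$. Then $S+tB\subseteq Y+[-t,t]v$, so $\operatorname{vol}_n(S+tB)\le2t\operatorname{vol}_{n-1}(Y)$. On the other hand, $C_i+tB$ contains a cone with base $Y$ and height $\delta_i$, whose volume is $\delta_i\operatorname{vol}_{n-1}(Y)/n$. The two cones lie on opposite sides of $H$, and both are contained in $C+tB$. This proves (6).

*Step 2) The weight decreases.* Let $\gamma_i=\phi(C)-\phi(C_i)\ge0$. Using $\ln(1/p)\ge1-p$, and then (5) and (6), we find
$$\sum_{i=1}^2\ln\frac{W_t(C)}{W_t(C_i)}\ \ge\ 2-\frac{W_t(C_1)+W_t(C_2)}{W_t(C)}\ \ge\ 1-\frac{2nt}{w}.$$
The left side is nonnegative for every $t$. Integrating over $0<t\le w/(2n)$ therefore gives $\gamma_1+\gamma_2\ge w/(4n)$. Consequently,
$$\gamma_1\delta_1+\gamma_2\delta_2\ge\frac{w\min\{\delta_1,\delta_2\}}{4n}\ge\frac{\delta_1\delta_2}{4n}\ge\frac{\eta}{4n}.\tag{7}$$

*Step 3) The potential.* Put $\rho=\eta/(16n^2\bar\phi)=\eta/(\kappa_n\Delta)$ and $\Phi(C)=\phi(C)W_\rho(C)$. By (5), (6) and (7),
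$$\begin{aligned}
\Phi(C)-\Phi(C_1)-\Phi(C_2)&=\sum_{i=1}^2\gamma_iW_\rho(C_i)+\phi(C)\big[W_\rho(C)-W_\rho(C_1)-W_\rho(C_2)\big]\\
&\ge W_\rho(S)\Big[\frac{\gamma_1\delta_1+\gamma_2\delta_2}{2n\rho}-\bar\phi\Big]\\
&\ge W_\rho(S)\Big[\frac{\eta}{8n^2\rho}-\bar\phi\Big]=\bar\phi\,W_\rho(S)\ge\bar\phi .
\end{aligned}$$
So every cut lowers the sum of $\Phi$ over the pieces by at least $\bar\phi$. This sum is nonnegative, and initially it is at most $\bar\phi\,(1+\Delta/\rho)^n$. Since $\Delta/\rho=\kappa_n\Delta^2/\eta$, the theorem follows. □

### 5.4. The number of branchings

To convert a bound on $\Sigma_N$ into a bound on function values, we use one more assumption.

**Assumption 4.** *For $k\in\mathcal K_0$ and $i\in\mathcal I_k$, the function $c_{ik}$ has a subgradient of norm at most $L_{ik}$ at every point of $\mathcal X$.*

Let $G>0$ be an upper bound on $\max_k\sum_iL_{ik}\|d_{ik}\|$. Assumption 4 holds whenever the $c_{ik}$ are finite on a neighborhood of $\mathcal X$ (Rockafellar, 1970, Theorem 24.7). It covers all Lipschitz convex functions on $\mathbb R^n$, and also exponentials. It places no condition on the $c_{0k}$.

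**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) For every $\eta>0$, Algorithm 1 performs at most $\big(1+\kappa_n(2+D/\sqrt\eta)^2\big)^n$ branchings before it stops or selects a node with $\|\Sigma_N\|<\eta$.*

*(b) If Assumption 4 also holds and $\varepsilon>0$, then Algorithm 1 stops after at most*
$$\Big(1+\kappa_n\big(2+D\sqrt{G/\varepsilon}\,\big)^2\Big)^n$$
*branchings. For fixed $n$, $D$ and $G$, this is $O(\varepsilon^{-n})$.*

*Proof.* Take $K=\mathcal X+\sqrt\eta B$. As long as all branched nodes have $\|\Sigma_N\|\ge\eta$, Lemma 2 shows that the sets $K_N$ are cut as in Theorem 2, with $\Delta=D+2\sqrt\eta$. This proves (a).

For (b), consider one product $r\cdot c$ with $r(x)=q-d^\top x$. Let $g$ be a subgradient of $c$ at $x\in\mathcal X$. Then $c^*(g)=g^\top x-c(x)$, so the definition of the perspective gives
$$\tilde c\big(r(x)x-\Sigma d,\ r(x)\big)\ge r(x)c(x)-g^\top\Sigma d .\tag{8}$$
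Summing over the products yields $f_k(x)\le\tilde f_k(x,X)+G\|\Sigma\|$. By (3), the point $x_N$ passes the test in step 3 whenever $\|\Sigma_N\|\le\varepsilon/G$. Hence
$$\|\Sigma_N\|>\varepsilon/G\quad\text{at every branched node,}\tag{9}$$
and (a) applies with $\eta=\varepsilon/G$. □

## 6. Improving the branching rule

### 6.1. Moving the hyperplane

The slow runs constructed in Section 7 cut very close to one end of a node. For coordinate branching, it is common to keep the branching point away from the bounds (see Belotti et al., 2009). The same device gives the optimal order here, although all cuts remain in eigenvector directions.

Let Assumption 4 hold, let $\varepsilon>0$, and put $\eta=\varepsilon/G$. Let $K$ be the smallest box containing $\mathcal X+\sqrt\eta B$.

**Algorithm 2.** Run Algorithm 1 with the following change in step 4. Compute the interval $\{v^\top y:y\in K_N\}$ by solving two linear programs. Take $l$ to be the point of the middle half of this interval that is nearest to $v^\top x_N$.

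**Theorem 4.** *Under Assumptions 1–4, Algorithm 2 stops after at most $C_n\big(4+D\sqrt{G/\varepsilon}\,\big)^n$ branchings, where $C_n$ depends only on $n$.*

*Proof.* Lemma 2 and (9) do not depend on how the offsets $l$ were chosen. Rescale lengths so that $\eta=1$. Consider the tree after any finite number of branchings, counting discarded nodes as leaves.

*Step 1) Two properties of a branching.* Let $N$ be branched with eigenvector $v$.

First, each child contains a homothetic copy of $K_N$ with ratio $1/4$. The center of the homothety is a point of $K_N$ that minimizes or maximizes $v^\top y$.

Second, for every unit vector $u$,
$$K_N\text{ has width at most }1\text{ in direction }u\quad\Longrightarrow\quad(u^\top v)^2\le3/4 .\tag{10}$$
Indeed, $\bar\Sigma$ has norm $1$ and $\bar\Sigma v=\pm v$. Lemma 2 therefore gives $2(u^\top v)^2-1\le|u^\top\bar\Sigma u|\le1/4$.

*Step 2) The induction claim.* Put $t_0=1$ and $t_k=t_{k-1}/(1+16k)$. We prove that there are constants $C_k$ with the following property. If $E$ is a subspace of dimension $k$ and $\Pi_{E^\perp}K_N$ has diameter at most $t_k$, then the subtree rooted at $N$ has at most
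$$C_k\operatorname{vol}_k(\Pi_EK_N+B_E)$$
leaves.

For $k=0$, the set $K_N$ has diameter at most $1$. Then (10) with $u=v$ shows that $N$ is not branched, and $C_0=1$ works.

Let $k\ge1$. For a node $M$ in the subtree of $N$, write $Z_M=\Pi_EK_M$. Call $M$ *thick* if $Z_M$ contains a $k$-dimensional ball of radius $8t_k$.

*Step 3) Nodes that are not thick.* By John's theorem, a convex body in $E$ lies in the $k$-fold dilate, about its center, of an ellipsoid that the body contains. So if $M$ is not thick, then $Z_M$ has width at most $16kt_k$ in some unit direction $u\in E$. This is also true if $Z_M$ has empty interior.

Put $E'=E\cap u^\perp$. The set $\Pi_{E'^\perp}K_M$ has diameter at most $t_k+16kt_k=t_{k-1}$, so the induction hypothesis applies to $M$ and $E'$.

The lengths of the chords of $Z_M+B_E$ parallel to $u$ form a concave function on $\Pi_{E'}K_M+B_{E'}$, and the maximum of this function is at least $2$. Comparison with a cone gives
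$$\operatorname{vol}_{k-1}(\Pi_{E'}K_M+B_{E'})\le\tfrac k2\operatorname{vol}_k(Z_M+B_E).$$
Put $C_k'=\max\{kC_{k-1}/2,\ 1/\operatorname{vol}_k(B_E)\}$. If $M$ is a leaf or is not thick, its subtree thus has at most $C_k'\operatorname{vol}_k(Z_M+B_E)$ leaves. This proves the claim when $N$ itself is such a node.

*Step 4) Thick nodes.* Otherwise, on each path from $N$ to a leaf, take the first node that is a leaf or is not thick. Let $\mathcal F$ be the set of these nodes. Each $M\in\mathcal F$ has a thick parent, so by Step 1, $Z_M$ contains a ball $p_M+2t_kB_E$. Put $Z_M'=\frac12(p_M+Z_M)$. By convexity,
$$Z_M'+t_kB_E\subseteq Z_M .\tag{11}$$

We show that the sets $Z'_M$ have disjoint interiors in $E$. Two distinct nodes $M,M'\in\mathcal F$ are separated by the cut at their last common ancestor. Let $v$ be its normal, and label the nodes so that $v^\top y\le v^\top y'$ for all $y\in K_M$ and $y'\in K_{M'}$.

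Write $v=v_E+v_\perp$ with $v_E\in E$ and $v_\perp\in E^\perp$. If $v_\perp\ne0$, apply (10) with $u=v_\perp/\|v_\perp\|$ to get $\|v_\perp\|^2\le3/4$. So $\|v_E\|\ge1/2$ in all cases. Moreover,
$$v_E^\top(y-y')\le-v_\perp^\top(y-y')\le t_k .$$
By (11), all $p\in Z_M'$ and $p'\in Z'_{M'}$ then satisfy
$$v_E^\top(p-p')\le t_k-2t_k\|v_E\|\le0,$$
which proves the disjointness.

All sets $Z_M'$ lie in $Z_N$, so $\sum_{M\in\mathcal F}\operatorname{vol}_k(Z_M)\le2^k\operatorname{vol}_k(Z_N)$. Also, $Z_M+B_E$ lies in a translate of $(1+1/(2t_k))Z_M$. Therefore
$$\sum_{M\in\mathcal F}\operatorname{vol}_k(Z_M+B_E)\le(2+1/t_k)^k\operatorname{vol}_k(Z_N).$$
Together with Step 3, this proves the claim with $C_k=(2+1/t_k)^kC_k'$.

Finally, apply the claim to the root with $E=\mathbb R^n$. In the rescaled units, $K+B$ lies in a cube of side $4+D\sqrt{G/\varepsilon}$. □

### 6.2. Branching in a subspace

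For bilinear problems, Bertsimas et al. (2023a, Remark 2) branch on only one block of variables. The counting argument covers this choice, with an exponent that depends only on the size of the block.

**Corollary 1.** *Let Assumptions 1–4 hold and let $\varepsilon>0$. Suppose that the LMI is imposed, that the constraints include finite bounds $a\le x\le b$ with $a\ne b$, and that all $d_{ik}$ lie in a subspace $E$ of dimension $m\geq1$. If step 4 uses $\Pi_E\Sigma_N\Pi_E$ in place of $\Sigma_N$, then Algorithm 1 stops after at most*
$$\Big(1+\kappa_m\big(2+DG\|b-a\|/(2\varepsilon)\big)^2\Big)^m$$
*branchings.*

*Proof.* Products of the bounds give $\operatorname{tr}\Sigma_N\le\beta:=\|b-a\|^2/4$. Since $\Sigma_N\succeq0$, the Cauchy–Schwarz inequality gives, for $d\in E$,
$$|g^\top\Sigma_Nd|\le\|g\|\,\|d\|\,\big(\beta\,\|\Pi_E\Sigma_N\Pi_E\|\big)^{1/2}.$$
By (8), every branched node has $\|\Pi_E\Sigma_N\Pi_E\|>\eta:=\varepsilon^2/(\beta G^2)$.

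All branching normals lie in $E$. So Lemma 1, and with it Lemma 2, holds in $E$ for $\Pi_E\mathcal X_N$, $\Pi_Ex_N$ and $\Pi_E\Sigma_N\Pi_E$. Now apply Theorem 2 in $E$. □

## 7. Lower bounds

In the instances below, $\mathcal X$ is a box and the functions $c_{0k}$ are affine, so no epigraph variables arise. A dot marks an SLC product, and $y^{-1}$ is taken to be $+\infty$ for $y\le0$.

We allow the relaxation of Section 3.1 to be strengthened by any convex constraints that hold for all $(y,yy^\top)$ with $y\in\mathcal X_N$. The LMI is one example. Such constraints are satisfied by the first and second moments of every finitely supported probability distribution on $\mathcal X_N$.

If $\mathcal X_N=\prod_i[a_i,b_i]$, the products of the bounds imply
$$X_{ii}\le(a_i+b_i)x_i-a_ib_i,\qquad\text{and}\qquad\Sigma e_i=0\ \text{ if }x_i\in\{a_i,b_i\}.\tag{12}$$

**Theorem 5.** *Fix $n$, and let $\varepsilon>0$ be sufficiently small. There are feasible instances satisfying Assumptions 1–4, with $D=\sqrt n$ and $G\le\max\{n,6\}$, for which the following statements hold. They hold for every strengthening described above, every tie-breaking rule and every heuristic in step 3.*

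*(a) On an instance with one nonconvex constraint, Algorithm 1 performs at least $(64\varepsilon)^{-n}$ branchings.*

*(b) If $n\ge2$, then on an instance with $\mathcal K=\emptyset$, Algorithm 1 performs at least $4^{-n}(48\varepsilon)^{-(n-1/2)}$ branchings.*

*(c) On an instance with $\mathcal K=\emptyset$, every cover of $\mathcal X$ by node regions with $z_N\ge f^\star-\varepsilon$ has at least $(16\varepsilon)^{-n/2}$ members, whatever the branching rule.*

*Proof of (a).* Let $\mathcal X=[1,2]^n$, $\gamma=4\varepsilon$ and $\omega_i=4^{i-n}$. Define
$$f_0(x)=\sum_i\omega_i(x_i-1),\qquad f_1(x)=\gamma(2-x_n)-n+\sum_i x_i\cdot x_i^{-1}.$$
Then $f^\star=1$, and we may take $G=n$. Every point with $f_1\le\varepsilon$ has $x_n\ge7/4$, and hence $f_0\ge3/4$. For small $\varepsilon$, the algorithm therefore cannot stop while a node with $z_N<1/3$ is active.

*Step 1) The relaxed constraint.* The product $x_i\cdot x_i^{-1}$ relaxes to $x_i^2/X_{ii}$ with $X_{ii}>0$. On a box, (12) and $\tilde f_1\le0$ imply
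$$\Gamma(x):=\sum_ig_i(x_i)-\gamma(2-x_n)\ge0,\qquad g_i(y)=1-\frac{y^2}{(a_i+b_i)y-a_ib_i}.$$
Each $g_i$ is concave on $[a_i,b_i]$, with $g_i(a_i)=0$ and $g_i'(a_i)=(b_i-a_i)/a_i^2$.

Call a box *of stage $j$* if it satisfies three conditions:

- $[a_i,b_i]\subseteq[1,5/4]$ and $0<b_i-a_i\le2\gamma$ for $i<j$;
- $1\le a_j\le9/8$ and $b_j=2$;
- $[a_i,b_i]=[1,2]$ for $i>j$.

For such a box, $g_j'(a_j)\ge56/81>1/2$. By uniform continuity there is an absolute constant $s_0\in(0,1/8]$ such that $g_j'\ge1/2$ on $[a_j,a_j+s_0]$. Assume that $2\gamma\le s_0$ and $\gamma<4^{-n}$.

*Step 2) The solution at a box of stage $j$.* We have $-\gamma\le\Gamma(a)<0$. So there is $s\in(0,2\gamma]$ such that $\bar x=a+se_j$ satisfies $\Gamma(\bar x)=0$. At $\bar x$,
$$\partial_j\Gamma\ge\tfrac12,\qquad\partial_i\Gamma<2\quad(i>j),\qquad\partial_i\Gamma\le2\gamma\quad(i<j).$$
Put $\mu=\omega_j/\partial_j\Gamma(\bar x)\in(0,2\omega_j]$. For $i>j$ we have $\mu\,\partial_i\Gamma<4\omega_j\le\omega_i$. For $i<j$ we have $\mu\,\partial_i\Gamma\le4\gamma<\omega_i$.

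Let $x$ be a point of the box with $\Gamma(x)\ge0$. Concavity gives $\nabla\Gamma(\bar x)^\top(x-\bar x)\ge0$, and so
$$f_0(x)-f_0(\bar x)=\mu\nabla\Gamma(\bar x)^\top(x-\bar x)+\sum_{i\ne j}\big(\omega_i-\mu\,\partial_i\Gamma(\bar x)\big)(x_i-a_i)\ge0 .$$
Equality holds only for $x=\bar x$.

At $x=\bar x$, the conditions (12), $\tilde f_1\le0$ and $\Gamma(\bar x)=0$ force
$$\Sigma=s(2-\bar x_j)\,e_je_j^\top .$$
This pair consists of the moments of a distribution on the two endpoints of the edge through $\bar x$. It is therefore feasible under every allowed strengthening, and it is the unique optimal solution. The cut is $y_j=a_j+s$. Since $\bar x\in[1,5/4]^n$, we also have $z_N\le\frac14\sum_i\omega_i<1/3$.

*Step 3) Counting.* The root has stage $1$. The upper child of a box of stage $j$ again has stage $j$, as long as $a_j+s\le9/8$. For $j<n$, the lower child has stage $j+1$, with $a_{j+1}=1$.

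Hence a box of stage $j$ with $a_j=1$ starts a chain of at least $1/(16\gamma)$ boxes of stage $j$. For $j<n$, each of these starts a chain of stage $j+1$. The algorithm must branch on all these boxes, and at least $(16\gamma)^{-n}=(64\varepsilon)^{-n}$ of them have stage $n$. □

*Proof of (b).* Let $\mathcal X=[0,1]^n$ and $\eta=12\varepsilon\le1/16$. Choose algebraically independent numbers $s_1,\dots,s_{n-1}\in[2\eta,4\eta]$. Define
$$\psi_j(x)=\frac1{n-1}\sum_{i\ne j}\big[x_i\cdot x_j^2+(1-x_i)\cdot x_j^2\big],$$
$$f_0(x)=\psi_n(x)-x_n\cdot x_n+\frac\varepsilon n\sum_{j<n}\Big[\tfrac12\psi_j(x)-x_j\cdot x_j+(1-s_j)x_j\Big].$$
As a function, $\psi_j(x)=x_j^2$. Hence $0\le f_0\le\varepsilon$ on $\mathcal X$ and $f^\star=0$. We may take $G=6$.

*Step 1) The solution at a box.* For $0<x_i<1$, the $i$th bracket in $\psi_j$ relaxes to $x_j^2+\Sigma_{ij}^2/(x_i(1-x_i))$. For $x_i\in\{0,1\}$, it relaxes to $x_j^2$, and $\Sigma_{ij}=0$ by (12).

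So $\tilde f_0$ is bounded below by the separable, strictly convex function of $x$ obtained by taking $\Sigma$ diagonal and each $X_{jj}$ at its bound in (12). Equality holds only for that choice of $X$, which is the second moment of a product distribution on the vertices of the box.

The optimal solution is therefore unique. Its coordinate $x_n$ is $(a_n+b_n)/2$. For $j<n$, its coordinate $x_j$ is the point of $[a_j,b_j]$ nearest to $a_j+b_j-1+s_j$. Moreover,
$$\Sigma=\operatorname{diag}(\sigma_j),\qquad\sigma_j=(x_j-a_j)(b_j-x_j),\qquad z_N\le\varepsilon-(b_n-a_n)^2/4 .$$

*Step 2) A subtree that must be explored.* Starting at the root, expand nodes as long as $\|\Sigma_N\|\ge\eta$. This gives a finite tree $\mathcal T$ by Lemma 2 and Theorem 2.

By induction, all its nodes are boxes with sides of the following types. The last side is a dyadic interval. For $j<n$, the side is either $[ks_j,1]$ or $[ks_j,(k+1)s_j]$ for an integer $k\ge0$.

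For the first type, $x_j=\min\{(k+1)s_j,1\}$ and $\sigma_j=s_j\max\{1-(k+1)s_j,0\}$. For the second type, $\sigma_j\le s_j^2/4<\eta$. By algebraic independence, values $\sigma_j\ge\eta$ from different coordinates are distinct. So the leading eigenvalue is simple, the cut is along a coordinate, and the induction continues.

The last side is halved only when $(b_n-a_n)^2/4\ge\eta$. Every node of $\mathcal T$ thus has $(b_n-a_n)^2/4\ge3\varepsilon$, and so $z_N\le-2\varepsilon$. Stopping requires $\mathrm{Lb}\ge-\varepsilon$. Hence Algorithm 1 branches on every node of $\mathcal T$.

*Step 3) Counting.* A leaf of $\mathcal T$ that meets $[0,1/4]^n$ cannot have a side $[ks_j,1]$, since such a side would give $\sigma_j\ge s_j/2\ge\eta$. Its volume is therefore at most
$$(4\eta)^{n-1}\cdot2\sqrt\eta=(48\varepsilon)^{n-1/2}.$$
These leaves cover $[0,1/4]^n$, which proves (b). □

*Proof of (c).* Minimize $\sum_ix_i\cdot x_i^{-1}$ over $[1,2]^n$, so that $f^\star=n$. For $y,y'\in\mathcal X_N$, the uniform distribution on $\{y,y'\}$ has $\Sigma_{ii}=(y_i-y_i')^2/4$ and $X_{ii}\le4$. Hence
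$$z_N\le\sum_i\Big(1-\frac{\Sigma_{ii}}{X_{ii}}\Big)\le n-\frac{\|y-y'\|^2}{16}.$$
A region with $z_N\ge n-\varepsilon$ has diameter at most $4\sqrt\varepsilon$. Its volume is thus at most $(16\varepsilon)^{n/2}$, while $\mathcal X$ has volume $1$. □

## 8. Discussion and conclusion

Eigenvector cuts converge because a large matrix $X-xx^\top$ forces a deep cut, whether or not the nodes shrink to points. Under bounded subgradients and in fixed dimension, the worst case is $\Theta(\varepsilon^{-n})$ when the hyperplane passes through the relaxed solution. It drops to the optimal order $\Theta(\varepsilon^{-n/2})$ when the hyperplane is kept in the middle half of its range. The loss in the worst-case order is thus caused by the offset of the cut, not by its direction.

The analysis assumes that relaxations are solved exactly. The instances in Theorem 5(a) and (b) depend on $\varepsilon$, and all three hard instances contain nearly constant functions written as sums of products. They do not describe typical behavior. The constant $C_n$ in Theorem 4 is large, and we have not tried to reduce it. One gap remains: without nonconvex constraints and for $n\ge2$, we have only shown that the worst-case exponent of Algorithm 1 lies between $n-1/2$ and $n$.
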